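# From Pseudotime to Real Time: Generic Identifiability of Diffusion Models of Disease from Autopsies of Three Donor Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudotime methods order brain donors by pathology, but they do not say how many years separate two states or what path a donor followed. Autopsy data seem unable to answer these questions, since each brain is seen once and pathology affects both death and donation. We give conditions under which they can. Pathology is modeled as a smooth nondegenerate diffusion in any dimension, with unknown coefficients that do not depend on age. Mortality and donor selection are unknown functions of age, pathology and an observed group label, with no three-way interaction on the log scale. For a generic mortality hazard, three groups with pairwise different diffusion matrices identify the law of every donor's past in chronological time, within the observed range of ages and states. Two groups are not enough. If selection does not depend on pathology, the population drift and the hazard are identified as well. If the hazard is also shared across groups, two suitably distinct groups suffice and one does not. Identification persists under negative binomial measurement with known dispersion. For exactly measured pathology, a local inversion formula gives a pointwise error of order $D^{-1/2+\epsilon}$ from $D$ donors wherever its denominator is nonzero.

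*Keywords and phrases:* Identifiability, Trajectory Inference, Autopsy Data, Selection Bias, Killed Diffusion, Differential Algebra.

## 1. Introduction

The most detailed measurements of neurodegeneration are made after death. To recover dynamics from them, Agrawal et al. (2024) assign each donor a latent pseudotime and let each pathological marker grow exponentially along it. Their model, B-BIND, fixes the scale of time by confining pseudotime to $[0,1]$. They note that the distribution from which donors are drawn is unknown, and that a single trajectory may not describe several brain regions.

The goal behind such models is the longitudinal course of disease: how fast pathology accumulates per year, how much individuals vary, and what a donor's brain looked like a decade before death. Age at death is a natural clock, but a confounded one. A state may be rare among older donors because people pass through it quickly, because it kills them earlier, or because those who die in it seldom donate.

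We show that these explanations can be separated by comparing a few groups of donors. The drift, diffusion matrix, hazard, selection probability and initial distributions are all nonparametric. Each of them may differ between groups. The structural assumptions are that pathology is a diffusion with age-independent coefficients, and that group, age and pathology have no three-way interaction in mortality or selection.

For a generic hazard, three groups with different diffusion matrices then determine the law of the donors' histories. Three is the minimum, and it does not grow with the number of markers. The unknown hazard is itself the source of information: it perturbs all groups at once, and their different responses reveal their kinetics.

### 1.1. Relation to prior work

Negative results for data collected at death go back to Tsiatis (1975) for competing risks and Clifford (1977) for illness–death models. Animal studies use planned sacrifices to learn about the living (McKnight and Crowley, 1984), and even these can leave transitions unidentified (Yandell, 1982). Autopsy studies correct for selection by weighting on variables recorded during life (Haneuse et al., 2009). Heckman and Honoré (1989) showed that covariates can restore identification of competing risks, and our groups play a similar role. Pierson et al. (2019) identify rates of aging from cross-sectional data on living people, under monotone latent dynamics.

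A second literature infers diffusions from population snapshots. Weinreb et al. (2018) describe the confounding of transport with growth and death. Lavenant et al. (2024) treat gradient drifts with known diffusivity, and Guan et al. (2026) also identify a constant diffusivity. Nguyen and Malysheva (2026) allow non-gradient drifts and unknown time-independent growth, with known diffusivity. These results start from the distribution of the living population. Here that distribution is never observed. It is multiplied by an unknown function of age and state, and it is depleted at an unknown age-dependent rate. On the other hand, we use an interval of ages, where some of these papers use finitely many times.

Mathematically, the closest work is Bal and Uhlmann (2013). They recover an elliptic operator in $N$ dimensions, up to a gauge, from at least $N(N+3)/2$ suitably chosen solutions. We borrow their use of ratios of solutions, and Proposition 3 is a parabolic version of their argument.

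A count independent of dimension needs other tools. Linearization by Kähler differentials is due to Johnson (1969). Control theory uses differential algebra for identifiability (Ljung and Glad, 1994) and noncommutative transfer functions for nonlinear systems (Halás, 2008). Eliminating an unknown common input between channels is the basis of blind channel identification (Xu et al., 1995). To our knowledge, Theorems 1–3 are new.

### 1.2. Organization

Section 2 describes the data and Section 3 the model. Section 4 states the identification results, their converses and the inversion formula. Section 5 specializes to pseudotime models, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Autopsy data

For each of $D$ independent donors we record the age at death $a$, the pathological state at death $x\in\mathbb R^N$, and a group label $z\in\{0,\dots,K-1\}$ that is fixed through life. The coordinates of $x$ may be log burdens of several proteins in several layers or regions. The label may be a genotype or the recruiting study.

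We observe nothing about living people or non-donors. We treat $x$ as measured exactly until Section 5.2.

## 3. Model description

All structural assumptions concern a *window* $O=I\times U$, where $I$ is a bounded open interval of ages and $U\subseteq\mathbb R^N$ is open and connected. The window may be arbitrarily small. Initial distributions are unrestricted, and all functions on $O$ are assumed to be $C^\infty$.

### 3.1. Stochastic kinetics of pathology

The state of an individual in group $z$ follows

$$dY_a=b_z(Y_a)\,da+\sqrt{2\Sigma_z(Y_a)}\,dW_a, \tag{1}$$

where $\Sigma_z$ is positive definite. We call $(b_z,\Sigma_z)$ the *kinetics*, and write $L_z=\Sigma_z:\nabla^2+b_z\cdot\nabla$ for the generator. As with a chemical rate law, the kinetics depend on the state but not on age. Exponential aggregation corresponds to a constant drift in log burden.

### 3.2. Mortality and donor selection

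Individuals die at rate $h_z(a,Y_a)$, as in Woodbury and Manton (1977). The unnormalized density $p_z$ of the living therefore satisfies

$$\partial_ap_z=L_z^*p_z-h_zp_z. \tag{2}$$

A person who dies at $(a,x)$ becomes a donor with probability $\sigma_z(a,x)$. The density of the data is proportional to

$$f_z=\sigma_zh_zp_z. \tag{3}$$

All three factors are unknown and positive on $O$.

Call a function *separable* if it is a function of $a$ times a function of $x$. We assume throughout that

$$h_z/h_0\quad\text{and}\quad\sigma_z/\sigma_0\quad\text{are separable for every }z. \tag{4}$$

Thus log hazard and log selection may contain arbitrary age–pathology, group–age and group–pathology terms. Only the three-way interaction is excluded.

Two models are *observationally equivalent* if their functions $f_z$ agree on $O$ up to a common constant. We absorb that constant into the $p_z$. Tildes denote the second model.

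### 3.3. Donor histories

Read backwards from death, a donor's path is governed by the time-reversal operator (Nagasawa, 1964)

$$G_z=\Sigma_z:\nabla^2+B_z\cdot\nabla,\qquad B_z=-b_z+2\operatorname{div}\Sigma_z+2\Sigma_z\nabla p_z/p_z. \tag{5}$$

Equation (2) and the product rule give the operator identity

$$P_z:=\partial_a-G_z=p_z^{-1}\circ(\partial_a-L_z^*+h_z)\circ p_z. \tag{6}$$

For $a'<a$ in $I$, consider a donor of group $z$ who died at $(a,x)$. The *history law* is the conditional law of that donor's path $(Y_s)_{a'\le s\le a}$, restricted to paths that stay in $U$. When $U=\mathbb R^N$ there is no restriction.

**Proposition 1.** *If two models have the same $G_z$ on $O$, they have the same history laws for almost every $(a,x)$. Moreover, $\tilde\Sigma_z=\Sigma_z$ and $\tilde b_z=b_z+2\Sigma_z\nabla\log(\tilde p_z/p_z)$.*

The operator $G_z$ is therefore our main target. It determines, for instance, the distribution of the number of years since a donor last crossed a given tau burden inside the window.

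## 4. Model analysis

### 4.1. Generic hazards

A *differential polynomial* $\Pi[h]$ is a polynomial with rational coefficients in finitely many partial derivatives of $h(a,x)$. The Appendix proves the existence of a nonzero $\Pi_N$, depending only on $N$, for which Theorems 1 and 2 hold with the following definition:

> A hazard $h$ is *generic* if $\Pi_N[h]\neq0$ on a dense subset of $O$.

Almost every hazard is generic, in the following sense. Let $m$ be the order of $\Pi_N$, let $h^*$ be any hazard, and put $h=h^*e^\pi$, where $\pi(a,x)$ is a polynomial of degree at most $m$. At a fixed point, the map from the coefficients of $\pi$ to the derivatives of $h$ through order $m$ is a diffeomorphism onto an open set. Hence $\Pi_N[h]\ne0$ at that point for Lebesgue-almost every $\pi$. Applying this to a countable dense set of points shows that $h$ is generic for almost every $\pi$.

Only the true hazard has to be generic. The competing model need not be generic or close to the truth.

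### 4.2. Three groups identify the histories

A *box* is a product of open intervals in $O$. Call $f_0,f_1,f_2$ *separably independent* if on no box do they satisfy a nontrivial linear relation with separable coefficients. This is a condition on the distribution of the data.

**Theorem 1.** *Let $N\ge1$ and $K=3$. Consider two observationally equivalent models satisfying (1)–(4), and suppose that $h_0$ is generic. Assume one of the following.*

*(a) The matrices $\Sigma_0,\Sigma_1,\Sigma_2$ are pairwise different on a dense subset of $U$.*

*(b) In each model the groups share a hazard, and $f_0,f_1,f_2$ are separably independent.*

*(c) In each model the groups share a hazard. In the first model they also share their kinetics, and $p_0(a,\cdot),p_1(a,\cdot),p_2(a,\cdot)$ are linearly independent on $U$ for every $a\in I$.*

*Then $\tilde G_z=G_z$ on $O$ for every $z$. In particular, the diffusion matrices and history laws coincide.*

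*If, in addition, selection in both models depends only on age and group, then $\tilde b_z=b_z$ and $\tilde h_z=h_z$ on $O$.*

Case (a) lets the label affect onset, kinetics, mortality and selection together. Case (c) covers groups that differ only in their initial seeding.

The idea of the proof is as follows. A perturbation $\delta h_z$ of the hazard changes $\log p_z$ by $-P_z^{-1}\delta h_z$. The three groups are thus three linear systems driven by one unknown input, and the data reveal the differences between their outputs. Eliminating the input leaves a relation that determines each $P_z$. No experiment is needed, because a single hazard that satisfies no algebraic differential equation already behaves as a free input. An elimination argument then reduces this requirement to $\Pi_N[h_0]\neq0$.

Some condition on the hazard is necessary in (c). Take $N=2$ with independent coordinates, and let the hazard and the group differences involve only age and $x_1$. On a relatively compact window, any change in the kinetics of $x_2$ can then be absorbed into selection.

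### 4.3. Two groups, when selection ignores pathology

**Theorem 2.** *Let $N\ge1$ and $K=2$. Consider two observationally equivalent models satisfying (1)–(4). In each, suppose that the groups share a hazard and that selection depends only on age and group. If $h_0$ is generic and $f_1/f_0$ is separable on no box, then*

$$\tilde b_z=b_z,\qquad\tilde\Sigma_z=\Sigma_z,\qquad\tilde h_z=h_z,\qquad \tilde G_z=G_z\quad\text{on }O.$$

Under these conditions, death records determine the mortality rate of the living at every age and state in the window. The number of people at risk is never observed.

### 4.4. Fewer groups do not suffice

With one group fewer, the data are compatible with all kinetics, whether or not the hazard is generic.

**Proposition 2.** *Take any model, a window $O'$ with compact closure in $O$, and any smooth nondegenerate kinetics $(\tilde b,\tilde\Sigma)$ on $\mathbb R^N$.*

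*(i) If $K=1$, some model with these kinetics and no selection is observationally equivalent to the given one on $O'$.*

*(ii) If $K=2$ and $\nabla(f_1/f_0)\ne0$ on the closure of $O'$, some model in which both groups have these kinetics, a shared hazard and a shared selection probability is observationally equivalent to the given one on $O'$.*

Different diffusion matrices give different quadratic variations, so the history laws are not identified in these cases either.

### 4.5. Reconstruction and estimation

Reversing a diffusion is usually severely ill-posed. Here the generic reconstruction of $G_z$ uses only finitely many derivatives of the data at one point.

**Theorem 3.** *For every $N$ there are differential polynomials $\Phi$ and $\Psi_g$ in $f=(f_0,f_1,f_2)$, with one $\Psi_g$ for each entry $g$ of $\Sigma_z$ and $B_z$, such that every three-group model satisfying (1)–(4) obeys*

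$$\Phi[f]\,g=\Psi_g[f]\quad\text{on }O. \tag{7}$$

*The value $\Phi[f](a,x)$ is a polynomial, not identically zero, in finitely many derivatives of the kinetics, of $h_0$ and $\sigma_0$, of the factors in (4), and of the $p_z(a,\cdot)$.*

*For each $\epsilon>0$ there is an estimator based on $D$ exactly measured donors with*

$$\hat g(a,x)-g(a,x)=O_P(D^{-1/2+\epsilon})$$

*for every fixed model and every point at which $\Phi[f]\neq0$.*

## 5. Consequences for pseudotime models

### 5.1. A single pseudotime axis

Suppose the state is a scalar severity score $t$, on any smooth scale. With shared kinetics, mortality and selection, the inversion is explicit and needs no genericity. Write $\rho_z=f_z/f_0$ for the odds of group $z$ against group $0$ among donors of a given age and severity.

**Proposition 3.** *Let $N=1$. Suppose three groups share their hazard, selection and kinetics, where the kinetics may now depend on age. If the $p_z(a,\cdot)$ are linearly independent on $U$ for every $a\in I$, then $w=\partial_t\rho_1\,\partial_t^2\rho_2-\partial_t\rho_2\,\partial_t^2\rho_1$ is nonzero on a dense open subset of $O$. On that set,*

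$$\Sigma=\frac{\partial_t\rho_1\,\partial_a\rho_2-\partial_t\rho_2\,\partial_a\rho_1}{w},\qquad B_0=\frac{\partial_t^2\rho_2\,\partial_a\rho_1-\partial_t^2\rho_1\,\partial_a\rho_2}{w}, \tag{8}$$

*and $B_z=B_0+2\Sigma\,\partial_t\log\rho_z$.*

Identity (6) also holds when $\Sigma=0$, the deterministic setting of B-BIND. With the same sharing assumptions, the odds are then constant along trajectories. Pseudotime therefore advances by $-\partial_a\rho_1/\partial_t\rho_1$ units per year wherever $\partial_t\rho_1\neq0$. Multiplying a pseudotime growth rate by this speed gives a growth rate per year.

### 5.2. Count observations

Suppose that we observe conditionally independent negative binomial counts $X_n$ in place of $x$, with means $e^{x_n}$ and known size parameters $A_n$. Put $\pi_n=e^{x_n}/(A_n+e^{x_n})$, and let $\mu$ be the law of $\pi$ given age and group.

Up to known constants, the probabilities $\Pr(X=k\mid a,z)$ are the moments of the finite measure $\prod_n(1-\pi_n)^{A_n}\mu(d\pi)$ on $(0,1)^N$. Moments determine a measure on a bounded set, so the count data determine $f_z$. Theorems 1 and 2 therefore hold for counts. The rate in Theorem 3 is proved only for exact measurements.

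## 6. Discussion

Under the stated assumptions, chronological time is identifiable from postmortem cross-sections, without a single trajectory or an exponential growth law. The results also bear on study design. A brain bank may oversample rare stages, ages or genotypes by an unrecorded rule, provided that the rule has no three-way interaction. Pooling the groups, by contrast, discards the contrasts on which identification rests.

There are three main limitations. First, the polynomials $\Pi_N$ and $\Phi$ are shown to exist but are not computed. We therefore cannot certify a particular closed-form hazard, such as an exactly Gompertz one. Second, the rate is asymptotic and not uniform, and high derivatives may be involved. We make no claim about accuracy with the 84 donors of Agrawal et al. (2024). Third, the recorded markers must form a Markov state, and different birth cohorts must follow the same population law. Rates under count noise, and identification with unrecorded state variables, remain open.

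## Appendix A. Algebraic tools

### A.1. Formal models

Let $F$ be a field of characteristic zero with commuting derivations $\partial_a,\partial_1,\dots,\partial_N$. Call $k\in F$ *null* if $\Pi[k]=0$ for some nonzero differential polynomial $\Pi$. Call it *separable* if $k\,\partial_a\partial_ik=\partial_ak\,\partial_ik$ for all $i$. Separable elements are null. This includes all $k$ with $\partial_ak=0$ or $\nabla k=0$.

A *formal model* consists of nonzero $h_z,p_z\in F$, vectors $b_z$, and invertible symmetric matrices $\Sigma_z$. We require that (2) holds, that $\partial_ab_z=0$ and $\partial_a\Sigma_z=0$, and that $\theta_z:=h_z/h_0$ is separable.

Two formal models are *equivalent* if each $\tilde p_zp_0/(p_z\tilde p_0)$ is separable. They are *strongly equivalent* if also $\nabla\big(\tilde h_z\tilde p_z/(h_zp_z)\big)=0$ for each $z$.

After adding unknowns for inverses, these conditions are finite systems of differential polynomial equations. By (3) and (4), observationally equivalent smooth models satisfy the equations for equivalence. They satisfy those for strong equivalence when selection in both depends only on age and group.

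We use the following standard fact (Kaplansky, 1957, Chapters I–II).

> **(P)** In a commutative differential ring containing $\mathbb Q$, a differential ideal disjoint from a multiplicative set is contained in a prime differential ideal disjoint from that set.

**Lemma 1.** *Let $E,E_1,\dots,E_k$ be finite systems of differential polynomial equations, with $h$ among the unknowns. Suppose that every solution of $E$ in a differential field of characteristic zero, with $h$ not null, solves some $E_j$. Then there is a nonzero $\Pi$ such that every smooth real solution of $E$ satisfies some $E_j$ at each point where $\Pi[h]\ne0$.*

*Proof.* Let $g=g_1\cdots g_k$, with $g_j$ one of the polynomials of $E_j$. Consider the multiplicative set $\{\Pi[h]g^m:\Pi\ne0,\ m\ge0\}$.

If the differential ideal generated by $E$ missed this set, (P) would give a prime differential ideal that contains $E$ and misses it. The fraction field of the quotient would carry a solution with $h$ not null and $g\neq0$, contrary to the hypothesis.

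So some $\Pi_g[h]g^m$ lies in the ideal, and it vanishes on all smooth solutions. Let $\Pi$ be the product of the finitely many $\Pi_g$. Where $\Pi[h]\ne0$, every product $g$ vanishes, so some $E_j$ holds. ∎

We take $\Pi_N$ to be the product of the polynomials from the finitely many applications of Lemma 1 below.

### A.2. Fractions of operators

The ring $\mathcal A=F[\partial_a,\partial_1,\dots,\partial_N]$ of formal linear differential operators is a Noetherian domain. It therefore has a skew field of fractions $\mathcal Q$. Let $\mathcal K\subset\mathcal Q$ be the skew field of fractions of the spatial operators $F[\partial_1,\dots,\partial_N]$.

The *degree* in $\partial_a$ extends to $\mathcal Q$ by $\deg(A^{-1}B)=\deg B-\deg A$. The degree of a sum is at most the largest degree of its terms. Nonzero elements of $\mathcal K$ have degree zero.

Likewise, *order* extends to $\mathcal K$. So does the principal symbol, through $s(A^{-1}B)=s(B)/s(A)\in F(\xi_1,\dots,\xi_N)$. Symbols multiply, and symbols of a given order add.

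For $R\in\mathcal K$, put $R'=[\partial_a,R]$. For $G=\Sigma:\nabla^2+B\cdot\nabla$, put $q=\xi^\top\Sigma\xi$ and

$$\{q,s\}=\nabla_\xi q\cdot\nabla s-\nabla_\xi s\cdot\nabla q.$$

Then $R'\in\mathcal K$ has order at most $\operatorname{ord}R$. The commutator $[G,R]$ has order at most $\operatorname{ord}R+1$, and its symbol of that order is $\{q,s(R)\}$. For differential operators these facts follow from the product rule. They pass to fractions through $[X,A^{-1}]=-A^{-1}[X,A]A^{-1}$.

**Lemma 2.** *Let $G$ be as above and $H=\Sigma_H:\nabla^2+B_H\cdot\nabla$. If $R'+RG=HR$ for some nonzero $R\in\mathcal K$, then*

$$\Sigma_H=\Sigma,\qquad (B_H-B)\cdot\xi=-\{q,s(R)\}/s(R).$$

*Proof.* Compare the symbols of orders $\operatorname{ord}R+2$ and $\operatorname{ord}R+1$ in $(H-G)R=R'-[G,R]$. ∎

### A.3. Linearization

The space $\Omega_{F/\mathbb Q}$ of Kähler differentials is a left $\mathcal A$-module under $\partial(u\,dv)=\partial u\,dv+u\,d(\partial v)$ (Johnson, 1969). Define

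$$M=\mathcal Q\otimes_{\mathcal A}\Omega_{F/\mathbb Q},\qquad\delta k=1\otimes dk.$$

The map $\delta$ obeys the product rule and commutes with all the derivations. Since $M$ is a vector space over $\mathcal Q$, a nonzero operator never annihilates a nonzero element of $M$.

We have $\delta k=0$ exactly when some nonzero operator in $\mathcal A$ annihilates $dk$. This says that the differentials of the derivatives of $k$ are linearly dependent over $F$. In characteristic zero, that is equivalent to algebraic dependence of those derivatives over $\mathbb Q$. Hence **$\delta k=0$ if and only if $k$ is null.** In particular, the null elements form a differential subfield, and it contains the entries of $b_z$ and $\Sigma_z$.

From now on $h_0$ is not null. Put $\eta=-\delta h_0\ne0$ and $u_z=p_z^{-1}\delta p_z$. Applying $\delta$ to (2) and (5), and using (6), gives

$$P_zu_z=\theta_z\eta,\qquad\delta B_z=2\Sigma_z\nabla u_z. \tag{9}$$

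For $R\in\mathcal K$ it follows that

$$\partial_a(Ru_z)=(R'+RG_z)u_z+R\theta_z\eta. \tag{10}$$

Now $u_z=P_z^{-1}\theta_z\eta$, and $P_z^{-1}\theta_z$ has degree $-1$. Comparing degrees gives:

> **(D)** In any $\mathcal K$-linear relation among the $u_z$, $\eta$ and $\partial_a\eta$, the coefficients of $\eta$ and $\partial_a\eta$ vanish.

## Appendix B. Proof of Theorem 1

Let $K=3$, and write $V_z=B_z-B_0$ and $q_z=\xi^\top\Sigma_z\xi$. Linear independence is always over $\mathcal K$.

**Lemma 3.** *If the $\Sigma_z$ are pairwise different, then $u_0,u_1,u_2$ are independent. If all $\theta_z=1$ and the $u_z$ are dependent, then one of the following holds.*

*(I) $G_y=G_z$ for some $y\neq z$.*

*(II) All $\Sigma_z$ equal one matrix $\Sigma$, and some $r\in F$ satisfies $V_2=rV_1$ and $2\Sigma\nabla r=r(1-r)V_1$.*

*Proof.* Take a relation $\sum_{z\in T}R_zu_z=0$ with minimal support $T$. Then $|T|\ge2$. Normalize it so that $R_y=1$ for a chosen $y\in T$, and apply $P_y$. By (10),

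$$\sum_{z\in T}(R_z'+R_zG_z-G_yR_z)u_z+\Big(\sum_{z\in T}R_z\theta_z\Big)\eta=0.$$

By (D), $\sum R_z\theta_z=0$. The remaining relation has no $u_y$ term, so minimality gives $R_z'+R_zG_z=G_yR_z$ for all $z\in T$. Lemma 2 then gives $\Sigma_z=\Sigma_y$, which proves the first claim.

Now let all $\theta_z=1$, so that $\sum R_z=0$, and suppose that (I) fails. The $u_z=P_z^{-1}\eta$ are then distinct, which rules out $|T|=2$. So all $\Sigma_z$ are equal. Taking $y=2$, we have $u_2=Ru_1+(1-R)u_0$, with

$$R'+RG_1=G_2R,\qquad(1-R)'+(1-R)G_0=G_2(1-R).$$

Adding these gives $G_2-G_0=R(G_1-G_0)$. Thus $s(R)=v_2/v_1$, where $v_z=V_z\cdot\xi\neq0$. Lemma 2, applied to the first identity, yields

$$v_1\{q,v_2\}-v_2\{q,v_1\}=v_1v_2(v_1-v_2). \tag{11}$$

If $V_2=rV_1$, this reduces to (II).

Otherwise $N\ge2$ and the linear forms $v_1,v_2$ are coprime. By (11), $\{q,v_1\}=\ell v_1$ for a linear form $\ell$. Applying $\delta$ to the coefficients gives

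$$\{q,\delta v_1\}=\ell\,\delta v_1+v_1\,\delta\ell,\qquad\delta v_1=2\xi^\top\Sigma\nabla(u_1-u_0).$$

In this polynomial identity, substitute a nonzero $\xi\in F^N$ with $v_1(\xi)=0$. The result says that $u_1-u_0$ is annihilated by an operator whose second-order part is $4\sum_{i,j}(\Sigma\xi)_i(\Sigma\xi)_j\partial_i\partial_j$. This operator is nonzero, so $u_1=u_0$, a contradiction. ∎

**Lemma 4.** *Consider two equivalent formal models in which $u_0,u_1,u_2$ are independent. Suppose that all $\tilde\theta_z$ are equal, or that the $\Sigma_z$ are pairwise different. Then $\tilde G_z=G_z$ for every $z$. If the models are strongly equivalent, then also $\tilde h_z=h_z$ and $\tilde b_z=b_z$.*

*Proof.* By (D), the five elements $u_0,u_1,u_2,\eta,\partial_a\eta$ are independent, so we may compare their coefficients.

*Step 1: the discrepancy between the models.* Equivalence gives $\tilde u_z=u_z+\gamma$, with the same $\gamma\in M$ for every $z$. Equation (9) for the second model becomes

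$$\theta_z\eta+(G_z-\tilde G_z)u_z+\partial_a\gamma-\tilde G_z\gamma=\tilde\theta_z\tilde\eta. \tag{12}$$

Choose a nonzero $\lambda\in F^3$ with null entries and $\sum\lambda_z=\sum\lambda_z\tilde\theta_z=0$. Put $\Lambda=\sum\lambda_z\tilde G_z$. Then

$$\Lambda\gamma=\sum_z\lambda_z(G_z-\tilde G_z)u_z+\Big(\sum_z\lambda_z\theta_z\Big)\eta.$$

If $\Lambda=0$, each $\lambda_z(G_z-\tilde G_z)$ vanishes, so $\sum\lambda_zB_z=0$. Applying $\delta$ gives $\sum\lambda_z\Sigma_z\nabla u_z=0$, which contradicts independence. Hence $\Lambda\neq0$, and

$$\gamma=\sum_zS_zu_z+S\eta,\qquad S_z=\Lambda^{-1}\lambda_z(G_z-\tilde G_z),\quad S\in\mathcal K. \tag{13}$$

We claim that every $S_z$ vanishes. The coefficients of $\gamma$ do not depend on the choice of $\lambda$. If the $\tilde\theta_z$ are all equal, we can choose $\lambda_z=0$ for any given $z$, and the claim follows. In Steps 2 and 3, assume that they are not all equal. The $\Sigma_z$ are then pairwise different by hypothesis.

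*Step 2: consequences of $S_y\neq0$.* Subtracting two instances of (12) with different $\tilde\theta_z$ shows that $\tilde\eta=\sum T_yu_y+T\eta$, with coefficients in $\mathcal K$. The coefficient of $\partial_a\eta$ in (12) then gives $S=0$. The coefficient of $\eta$ gives $\theta_z+\sum_yS_y\theta_y=\tilde\theta_zT$ for every $z$. Solving two of these equations shows that

$$\textstyle\sum_yS_y\theta_y\ \text{ is a null element of }F. \tag{14}$$

Suppose $S_y\ne0$, and let $j,k$ be the other two groups. Since $\lambda_y\ne0$, we have $\tilde\theta_j\neq\tilde\theta_k$. For $z\in\{j,k\}$, the coefficient of $u_y$ in (12) gives

$$S_y'+S_yG_y-\tilde G_zS_y=\tilde\theta_zT_y.$$

Define $\alpha_j,\alpha_k$ by $\alpha_j+\alpha_k=1$ and $\alpha_j\tilde\theta_j+\alpha_k\tilde\theta_k=0$. Both are null and nonzero. Then $S_y'+S_yG_y=(\alpha_j\tilde G_j+\alpha_k\tilde G_k)S_y$, and Lemma 2 gives

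$$\Sigma_y=\alpha_j\tilde\Sigma_j+\alpha_k\tilde\Sigma_k,\qquad(\alpha_j\tilde B_j+\alpha_k\tilde B_k-B_y)\cdot\xi=-\frac{\{q_y,s(S_y)\}}{s(S_y)}. \tag{15}$$

Evaluate the second identity at any $\xi\in\mathbb Q^N$ where the numerator and denominator of $s(S_y)$ are nonzero. Such vectors span $\mathbb Q^N$. Applying $\delta$ turns the left side into $2\xi\cdot\omega_y$, where

$$\omega_y=\Sigma_y\nabla(\gamma-u_y)+\alpha_j\tilde\Sigma_j\nabla u_j+\alpha_k\tilde\Sigma_k\nabla u_k.$$

The right side is a rational expression in the coefficients of $q_y$ and $s(S_y)$ and their spatial derivatives. This has two consequences:

- If the coefficients of $s(S_y)$ are null, then $\omega_y=0$.
- If $\delta$ maps those coefficients into $\mathcal K\gamma$, then the entries of $\omega_y$ lie in $\mathcal K\gamma$.

In either case $S_j$ and $S_k$ are nonzero. Indeed, if $S_j=0$, then $\gamma$ has no $u_j$ term, whereas $\omega_y$ has the nonzero $u_j$ coefficient $\alpha_j\tilde\Sigma_j\nabla$.

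*Step 3: the contradiction.* Suppose first that $\Lambda$ has order less than two. Then $\sum\lambda_z\tilde\Sigma_z=0$, so $\tilde\Sigma_z=C_0+\tilde\theta_zC_1$ for two matrices $C_0,C_1$. By (15), $\Sigma_y=C_0$ whenever $S_y\ne0$. Thus only one $S_y$ is nonzero, and by (14) it is a null element of $F$. This contradicts the end of Step 2.

Suppose next that $\Lambda$ has order two, so that $s(\Lambda)$ has null coefficients. By (13), a nonzero $S_y$ is of one of two kinds:

- If $\Sigma_y\ne\tilde\Sigma_y$, then $S_y$ has order zero, and its symbol $\lambda_y(q_y-\tilde q_y)/s(\Lambda)$ has null coefficients.
- If $\Sigma_y=\tilde\Sigma_y$, then $S_y$ has order $-1$ and symbol $\lambda_y(B_y-\tilde B_y)\cdot\xi/s(\Lambda)$. Here $\delta(B_y-\tilde B_y)=-2\Sigma_y\nabla\gamma$.

By Step 2, all three $S_z$ are therefore nonzero.

If some $S_y$ has order zero, then $\omega_y=0$. Its $u_y$ coefficient gives $S_y=1$. Its $u_j$ coefficient gives $\Sigma_y\nabla\circ S_j=-\alpha_j\tilde\Sigma_j\nabla$. So $S_j$ also has order zero, and the same argument gives $S_j=1$. Hence $\Sigma_y=-\alpha_j\tilde\Sigma_j$, and likewise $\Sigma_y=-\alpha_k\tilde\Sigma_k$. With (15) this gives $3\Sigma_y=0$, which is impossible.

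Otherwise $\tilde\Sigma_z=\Sigma_z$ for every $z$, and (15) reads

$$\tilde\theta_k(q_j-q_y)=\tilde\theta_j(q_k-q_y).$$

Multiply these identities over the three cyclic orderings $(y,j,k)$ of $(0,1,2)$. The result is that $(q_1-q_0)(q_2-q_1)(q_0-q_2)$ equals its own negative. This is impossible, because the $q_z$ are distinct. The claim is proved.

*Step 4: conclusion.* Now $\gamma\in\mathcal K\eta$, so (12) gives

$$\tilde\theta_z\tilde\eta-(G_z-\tilde G_z)u_z\in\mathcal K\eta+\mathcal K\partial_a\eta\quad\text{for every }z.$$

Comparing the resulting expressions for $\tilde\eta$ yields $\tilde G_z=G_z$.

Applying $\delta$ to $\tilde B_z=B_z$ gives $\gamma=0$. By (9), $\delta\tilde h_z=\delta h_z\neq0$. Under strong equivalence $\tilde h_z\tilde p_z/(h_zp_z)$ is null, so also $\tilde h_z^{-1}\delta\tilde h_z=h_z^{-1}\delta h_z$. Hence $\tilde h_z=h_z$. Then $\nabla(\tilde p_z/p_z)=0$, and (5) gives $\tilde b_z=b_z$. ∎

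The last lemma concerns smooth real functions.

**Lemma 5.** *Let $p_0,p_1,p_2$ solve the same equation (2) on $O$, with coefficients that may depend on age. Suppose that on some box they satisfy a nontrivial linear relation whose coefficients are smooth functions of age alone. Then the $p_z(a,\cdot)$ are linearly dependent on $U$ for some $a$.*

*Proof.* Among such relations on sub-boxes, choose $\sum k_z(a)p_z=0$ with the fewest terms. Shrink the box and normalize one coefficient to $1$. Applying $\partial_a-L^*+h$ gives the shorter relation $\sum(\partial_ak_z)p_z=0$. The $k_z$ are therefore constant.

A solution of a second-order parabolic equation with smooth coefficients that vanishes on an open set $I'\times U'$ vanishes on $I'\times U$, provided $U$ is connected (Saut and Scheurer, 1987). Apply this to $\sum k_zp_z$. ∎

**Proof of Theorem 1.** In case (a), Lemmas 1, 3 and 4 give the following alternative wherever $\Pi_N[h_0]\neq0$: either two of the $\Sigma_z$ agree, or the asserted equalities hold. The equalities thus hold on a dense set, and by continuity on $O$.

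In cases (b) and (c), add $\theta_z=\tilde\theta_z=1$ to the equations. Alternative (II) implies the following polynomial system, for all $i,j$:

$$\begin{gathered}\Sigma_0=\Sigma_1=\Sigma_2=\Sigma,\qquad V_1^iV_2^j=V_1^jV_2^i,\\ 2\Sigma(V_1^i\nabla V_2^i-V_2^i\nabla V_1^i)=V_2^i(V_1^i-V_2^i)V_1.\end{gathered} \tag{16}$$

Suppose an asserted equality fails. It then fails on an open set where $\Pi_N[h_0]\ne0$. By Lemmas 1, 3 and 4, this set is covered by the finitely many closed sets defined by (I) and (16). One of them contains a box.

If $G_y=G_z$ on a box, (5) gives $2\Sigma_y\nabla\log(p_y/p_z)=b_y-b_z$. So $p_y/p_z$ is separable there. In case (c) it depends on age alone.

If (I) holds on no box, choose a box on which (16) holds and $V_1$, $V_2$ and $V_1-V_2$ never vanish. There (II) holds with a smooth $r$ that avoids $0$ and $1$. Define

$$k_1=\frac{p_1}{p_0}\,\frac{1-r}{r},\qquad k_2=\frac{p_2}{p_0}\,(1-r).$$

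Since $V_z=2\Sigma\nabla\log(p_z/p_0)-(b_z-b_0)$, alternative (II) gives $2\Sigma\nabla\log|k_z|=b_z-b_0$. So the $k_z$ are separable, and in case (c) they depend on age alone. They satisfy $p_0+p_1/k_1-p_2/k_2=0$.

In both situations the $p_z$ satisfy a nontrivial relation with separable coefficients. By (3) and (4), so do the $f_z$, which contradicts (b). In case (c), Lemma 5 gives the contradiction. The statement about histories follows from Proposition 1. ∎

## Appendix C. Proof of Theorem 2

Consider strongly equivalent formal models with shared hazards $h$ and $\tilde h$, where $h$ is not null. Suppose that $\Delta:=G_1-G_0\ne0$. We show that the asserted equalities hold.

Put $e=u_1-u_0=\tilde u_1-\tilde u_0$. By (9), $P_1e=\Delta u_0$ and $\tilde P_1e=\tilde\Delta\tilde u_0$. Hence $e\ne0$ and $\tilde\Delta\ne0$. Moreover,

$$(hp_0)^{-1}\delta(hp_0)=-h^{-1}(P_0-h)u_0=-h^{-1}(P_0-h)\Delta^{-1}P_1e.$$

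The left side is the same in both models. So is the operator acting on $e$, which up to sign is

$$(\Delta\circ h)^{-1}(\partial_a-H)(\partial_a-G_1),\qquad H=\Delta(G_0+h)\Delta^{-1}+\Delta'\Delta^{-1}.$$

Compare the coefficients of $\partial_a^2$ and $\partial_a$. With $k=h/\tilde h$, we obtain $\tilde\Delta=\Delta\circ k$ and $\tilde H+\tilde G_1=H+G_1$. Their second-order symbols give

$$\tilde\Sigma_1-\tilde\Sigma_0=k(\Sigma_1-\Sigma_0),\qquad\tilde\Sigma_0+\tilde\Sigma_1=\Sigma_0+\Sigma_1.$$

We claim that $k$ is null. This is immediate if $\Sigma_1\ne\Sigma_0$. Otherwise all four matrices agree, and $\tilde\Delta=\Delta\circ k$ reads $\tilde V_1=kV_1$ and $V_1\cdot\nabla k=0$. Strong equivalence gives $\nabla\big(\tilde p_1p_0/(p_1\tilde p_0)\big)=0$, so by (5),

$$\beta:=(k-1)V_1=\tilde V_1-V_1=(b_1-b_0)-(\tilde b_1-\tilde b_0).$$

The entries of $\beta$ are null. If $k\neq1$, then $\beta\ne0$ and $\beta\cdot\nabla k=0$. Applying $\delta$ gives $(\beta\cdot\nabla)\delta k=0$, so $\delta k=0$. This proves the claim.

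By strong equivalence, $\tilde p_z/p_z$ is now null, so $\tilde u_z=u_z$. Also $\delta h=k\,\delta\tilde h$. Equation (9) then gives $(P_z-k\tilde P_z)u_z=0$, and hence $P_z=k\tilde P_z$. The coefficient of $\partial_a$ forces $k=1$. Thus $\tilde h=h$, $\tilde G_z=G_z$ and $\nabla(\tilde p_z/p_z)=0$. Finally, (5) gives $\tilde b_z=b_z$.

By Lemma 1, smooth models satisfy these equalities wherever $\Pi_N[h]\ne0$ and $G_1\ne G_0$. If $G_1=G_0$ held on a box, then $f_1/f_0$ would be separable there, as in Appendix B. The equalities therefore hold on a dense set, and so on $O$. ∎

## Appendix D. Remaining proofs

**Proof of Proposition 1.** Drop the index $z$ and put $c=\tilde p/p$. Taking formal adjoints in (6) gives

$$\partial_a+\tilde L-\tilde h=c^{-1}\circ(\partial_a+L-h)\circ c.$$

Hence $\tilde\Sigma=\Sigma$, $\tilde b=b+2\Sigma\nabla\log c$, and $h-\tilde h=(\partial_ac+Lc)/c$.

Apply Girsanov's theorem and Itô's formula, localized to compact subsets of $U$. On paths that stay in $U$, the likelihood ratio of the two unkilled diffusions started from the same point is

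$$\frac{c(a,Y_a)}{c(a',Y_{a'})}\exp\Big(-\int_{a'}^a(h-\tilde h)(s,Y_s)\,ds\Big).$$

Now weight each path by its initial density and its survival probability. The ratio of the two path measures becomes $c(a,Y_a)$. Conditioning on the endpoint $x$ divides these measures by $\tilde p(a,x)$ and $p(a,x)$, which cancels that ratio. Death and selection contribute only factors that depend on $(a,x)$, and these cancel too. ∎

**Proof of Proposition 2.** Work on a compact subinterval of $I$ whose interior contains the ages in the closure of $O'$. Outside a large ball, modify $\tilde L$ to be the Ornstein–Uhlenbeck generator whose stationary density is the standard Gaussian $\varphi$.

(i) Let $g\ge0$ be smooth and compactly supported, with $g=f_0$ on $O'$. Let $w>0$ solve $\partial_aw=\tilde L^*w$ with initial value $\varphi$. Let $v$ be the Duhamel solution of $(\partial_a-\tilde L^*)v=g$ with initial value zero.

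Since $g\le Cw$, Duhamel's formula gives $v\le C'w$. Thus $\tilde p=(C'+1)w-v$ is positive. It solves (2) with the bounded hazard $\tilde h=g/\tilde p$. With $\tilde\sigma=1$, we get $\tilde f_0=f_0$ on $O'$.

(ii) Put $\rho=f_1/f_0$ and $X=2(\tilde\Sigma\nabla\rho)\cdot\nabla$. Let $Q$ be the closure of $O'$. On $Q$, the function $X\rho$ is bounded below by a positive constant, so no complete integral curve of $X$ stays in $Q$. Under this condition, $X$ maps $C^\infty(Q)$ onto itself (Duistermaat and Hörmander, 1972, Theorem 6.4.1). Choose $\psi$ with

$$X\psi=\partial_a\rho-\tilde\Sigma:\nabla^2\rho+(\tilde b-2\operatorname{div}\tilde\Sigma)\cdot\nabla\rho.$$

Set $\tilde p_0=e^\psi$ and $\tilde p_1=\rho e^\psi$ on $Q$. Extend both to positive smooth functions that equal $\varphi$ outside a ball, and multiply them by $e^{-Ca}$.

The hazards $\tilde h_z=-(\partial_a-\tilde L^*)\tilde p_z/\tilde p_z$ are bounded, and positive for large $C$. The equation for $\psi$ says that $\tilde P_0\rho=0$, so (6) gives $\tilde h_1=\tilde h_0$ on $O'$. Take $\tilde\sigma$ to be a small constant multiple of $f_0/(\tilde h_0\tilde p_0)$. ∎

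**Proof of Theorem 3.** Let $\mathcal R$ be the polynomial ring over $\mathbb Q$ with one indeterminate for each of the following:

- all derivatives of $h_0$ and $\sigma_0$;
- all spatial derivatives of $p_z$, $b_z$, the upper triangle of $\Sigma_z$, and the state factors in (4);
- all age derivatives of the age factors in (4).

Derivatives of order zero are included. Define $\partial_a$ on the spatial derivatives of $p_z$ by differentiating (2), and define the other derivatives in the evident way. The derivations commute on the generators. The fraction field $F$ of $\mathcal R$ therefore carries a formal model in which $h_0$ is not null and the $\Sigma_z$ are pairwise different.

Let $E\subseteq F$ be the differential subfield generated by the $f_z$. Suppose that a coefficient $g$ of some $G_z$ does not lie in $E$. Then $g\otimes1-1\otimes g$ is nonzero in $F\otimes_EF$. This ring has no nonzero nilpotents, because the characteristic is zero. By (P), some prime differential ideal avoids that element.

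The fraction field of the quotient contains two copies of $F$ that agree on $E$ and disagree on $g$. They give formal models with the same $f_z$, which are therefore equivalent. This contradicts Lemmas 3 and 4.

So every $g$ lies in $E$. With a common denominator, $g=\Psi_g[f]/\Phi[f]$, where $\Phi[f]$ is a nonzero element of $\mathcal R$. Identity (7) holds in $\mathcal R[1/(p_0p_1p_2)]$, and it specializes to every smooth model.

Finally, normalize $f$ to be the joint density of the data, and let $m$ be the highest order of derivative in (7). Use a smooth, compactly supported kernel of order $\ell>m$ with bandwidth $D^{-1/(2\ell+N+1)}$. The usual bias and variance bounds show that each derivative of $f_z$ of order at most $m$ is estimated at a fixed point with error $O_P(D^{-(\ell-m)/(2\ell+N+1)})$. Where $\Phi[f]\ne0$, the ratio $\Psi_g/\Phi$ is locally Lipschitz in these derivatives. Taking $\ell$ large gives the stated rate. ∎

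**Proof of Proposition 3.** Here $\rho_z=p_z/p_0$, so (6) gives

$$\partial_a\rho_z=\Sigma\,\partial_t^2\rho_z+B_0\,\partial_t\rho_z,\qquad z=1,2.$$

Cramer's rule yields (8), and (5) yields the formula for $B_z$.

Suppose $w=0$ on a box. On a smaller box, either $\partial_t\rho_1$ vanishes identically or it never vanishes. In the first case $\rho_1=k(a)$. In the second, $\rho_2=k_0(a)+k_1(a)\rho_1$. By Lemma 5, both contradict the assumed linear independence. ∎
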